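# The Sample Complexity of Unitarily Invariant Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study log-concave densities on real or complex $N\times d$ matrices, $N\ge d$, that depend only on the singular values. At any fixed, sufficiently small Hellinger accuracy, $\exp(d^{1/2+o(1)})$ observations are necessary and sufficient to estimate such a density, uniformly in $N$ as $d\to\infty$. The same holds for log-concave densities on $d\times d$ symmetric or Hermitian matrices that depend only on the eigenvalues. The result is information-theoretic.

## 1 Summary

### 1.1 Proved

For all sufficiently large $d$ and all $N\ge d$:

1. With $2\le n\le e^d$ observations, the minimax squared Hellinger risk is at most $Cd\log^7 d/\log^2 n$.
2. The risk is bounded away from zero when $\log n\le c\sqrt{d/\log d}$.

### 1.2 Left open

1. The power of $\log d$ at the threshold, and a matching lower bound on the rate beyond it.
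2. Computation. Our estimator selects from a very large net.

## 2 Introduction

### 2.1 Notation

The letters $c,C$ denote positive universal constants, and $A\lesssim B$ means $A\le CB$. We write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\mathbf 1=(1,\dots,1)$. We set $\beta=1$ for real matrices and $\beta=2$ for complex matrices. In the real case, "unitary" means orthogonal and "Hermitian" means symmetric. Throughout, $d$ exceeds a universal constant.

### 2.2 Invariant Density

We consider two models.

* **Rectangular.** $\mathcal F$ is the class of log-concave densities on $N\times d$ matrices, $N\ge d$, with $f(PXQ)=f(X)$ for all unitary $P,Q$.
* **Hermitian.** $\mathcal F$ is the class of log-concave densities on $d\times d$ Hermitian matrices with $f(PXP^*)=f(X)$ for all unitary $P$. Here we put $N=d$.

The real rectangular model consists of the log-concave spherical matrix distributions, in the sense of Dawid [1977]. For estimators based on $n$ independent observations, let
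$$R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\,d_H^2(\hat f,f).$$

**Theorem 1.** *There are universal constants $c,C,d_0>0$ such that, in both models, for $\beta\in\{1,2\}$ and $N\ge d\ge d_0$:*

1. *If $2\le n\le e^d$, then $R_n\le C\,d\log^7d/\log^2n$.*
2. *If $\log n\le c\sqrt{d/\log d}$, then $R_n\ge c$.*

*Hence, for fixed $\tau\in(0,c)$, the least $n$ with $R_n\le\tau$ is $\exp(d^{1/2+o(1)})$, uniformly in $N$.*

**Remark.** The real rectangular model with $d=1$ is the spherically symmetric class of the working notes [Notes] from which this paper starts. Xu and Samworth [2021] proved that its risk is $O(n^{-4/5})$ for every $N$, by reducing the data to their norms.

For matrices, the same reduction leaves a log-concave density in $d$ variables. Diakonikolas et al. [2017] then give a sample complexity of $\exp(O(d\log d))$ at fixed accuracy. Kur et al. [2019] show that general log-concave densities in $d$ variables require $\exp(cd)$ observations. Theorem 1 shows that symmetry and convexity together gain much more than this reduction: only about $\sqrt d$ of the $d$ remaining dimensions contribute to the exponent.

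### 2.3 Characterizations

Let $x=x(X)$ be the vector of singular values or eigenvalues of $X$, in decreasing order. Almost everywhere it lies in $\mathbb W=\{x_1>\dots>x_d\}$. Under $X\mapsto x$, Lebesgue measure becomes a multiple of $\Delta(x)e^{-W(x)}dx$ [Anderson et al., 2010, Section 4.1], where
$$\Delta(x)=\prod_{i<j}(x_i-x_j)^\beta .$$
In the Hermitian model $W=0$. In the rectangular model, $W=\infty$ off the positive orthant, and on it
$$W(x)=-a\sum_i\log x_i-\beta\sum_{i<j}\log(x_i+x_j),\qquad a=\beta(N-d+1)-1 .$$

Let $\mathcal Q$ be the class of densities $q=\Delta e^{-U}$ on $\mathbb W$ such that $U:\mathbb R^d\to(-\infty,\infty]$ is convex and permutation invariant. Restricting $f\in\mathcal F$ to diagonal matrices and absorbing $W$ into $U$ shows that the density of $x$ belongs to $\mathcal Q$. This class does not depend on $N$.

The law of $X$ is recovered from that of $x$ by applying independent Haar unitaries. This Markov kernel does not increase Hellinger distance, so it suffices to prove the upper bound for $\mathcal Q$.

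### 2.4 Standard Facts

* **(F1)** Linear images of log-concave laws are log-concave. If $\xi$ has a log-concave density on $\mathbb R$, then $\mathbb P(|\xi|\le t\,\mathbb E|\xi|)\lesssim t$ [Latała, 1999].
* **(F2)** If $p$ is a log-concave density on $\mathbb R^k$, then $\int p\log(\|p\|_\infty/p)\le k$ [Bobkov and Madiman, 2011].
* **(F3)** If a probability measure $\nu$ has density $e^{-V}$ on a convex set and $\nabla^2V\succeq A\succ0$, then $\int|g-\int g\,d\nu|\,d\nu\lesssim\int\|A^{-1/2}\nabla g\|\,d\nu$ [Bakry and Ledoux, 1996].
* **(F4)** A density $p$ on $\mathbb R^k$ with Fisher information $\mathcal I=\int\|\nabla p\|^2/p$ has entropy at least $\frac k2\log(2\pi ek/\mathcal I)$ [Stam, 1959].
* **(F5)** For every finite set $\mathcal N$ of densities there is an estimator such that, for every density $q$,
$$\mathbb E\,d_H^2(\hat q,q)\lesssim\min_{q'\in\mathcal N}d_H^2(q',q)+\log(e|\mathcal N|)/n$$
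[Birgé, 2006].

## 3 Log-Concavity

Every $q\in\mathcal Q$ is log-concave. Its potential $U$ grows at least linearly, since otherwise a sublevel set would contain a half-infinite cylinder, over which $\Delta$ has infinite integral.

Call $q$ *regular* if $U$ is smooth and Lipschitz. Replacing $U$ by $\inf_y\{U(y)+k\|\cdot-y\|\}$, mollifying and renormalizing shows that every $q\in\mathcal Q$ is a limit of regular densities, in $L^1$ and with convergence of moments.

For regular $q$, write $\theta=\nabla U(x)$. Symmetry and convexity give $\theta_1\ge\dots\ge\theta_d$ on $\mathbb W$. Since $q$ vanishes on $\partial\mathbb W$, integration by parts gives, for affine vector fields $\xi$,
$$\mathbb E\langle\theta,\xi\rangle=\mathbb E\Big[\operatorname{div}\xi+\beta\sum_{i<j}\frac{\xi_i-\xi_j}{x_i-x_j}\Big].\tag{1}$$

The *marks* are the indices $2^i$ and $d+1-2^i$ with $1\le2^i\le d/2$. There are $O(\log d)$ of them.

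**Lemma 2.** *If $q$ is regular and $k<l$ are consecutive marks, then $\mathbb E[(x_k-x_l)(\theta_k-\theta_l)]\le36d$.*

*Proof.* Let $v_i=\min(\max(x_i,x_l),x_k)$, which is linear on $\mathbb W$. Let $\xi=v-\bar v\mathbf 1$, where $\bar v$ is the average of the $v_i$. Then
$$\langle\theta,\xi\rangle=\frac1d\sum_{i<j}(\theta_i-\theta_j)(v_i-v_j)\ge\frac{k(d+1-l)}d(\theta_k-\theta_l)(x_k-x_l).$$
Each quotient in (1) lies in $[0,1]$, and vanishes unless $i<l$ and $j>k$. The right side of (1) is therefore at most $d+2l(d+1-k)$. Consecutive marks satisfy $l\le4k$, $d+1-k\le4(d+1-l)$ and $d\le4k(d+1-l)$. The claim follows. $\square$

Let $s(x)=d^{-1}\sum_ix_i$ and $L(x)=x_1-x_d$. Put $\sigma=\mathbb E|s(x)-s(x')|$ for independent $x,x'\sim q$. Define the normalized class
$$\mathcal Q^\circ=\{q\in\mathcal Q:\ \sigma>d^{-2},\ \mathbb EL>d^{-2},\ \mathbb E\|x\|_\infty<d^3\}.$$

**Lemma 3.** *If $q\in\mathcal Q^\circ$ is regular, then $\mathbb E\|\theta\|_\infty\lesssim d^5$, and each $x_i$ has a unimodal density bounded by $Cd^4$.*

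*Proof.* Let $D=d+\beta d(d-1)/2\le d^2$. By (1), $\mathbb E\langle\theta,x-t\mathbf 1\rangle=D$ for every $t$. Averaging over permutations gives $U(s(x)\mathbf 1)\le U(x)$, so $U$ has a minimizer of the form $t\mathbf 1$. Convexity then yields $\mathbb EU-\min U\le D$. Thus $H=\{U\le\min U+4D\}$ has probability at least $3/4$.

The interval $\{t:t\mathbf 1\in H\}$ contains $s(x)$ whenever $x\in H$. By (F1), its length is at least $c\sigma$. For $t$ in this interval, convexity gives $\langle\theta,x-t\mathbf 1\rangle\ge-4D$, and so $\mathbb E|\langle\theta,x-t\mathbf 1\rangle|\le9D$. Comparing the two endpoints gives
$$\mathbb E|\langle\theta,\mathbf 1\rangle|\lesssim D/\sigma\lesssim d^4 .$$
The left side is the $L^1$ norm of the derivative of $q$ in the direction $\mathbf 1$. It therefore bounds each marginal density. The marginals are log-concave, hence unimodal.

By (F1), there is also $x^*\in H\cap\mathbb W$ with $L(x^*)\ge c\,\mathbb EL$. Since $\langle\theta,x^*-x\rangle\le4D$,
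$$d^{-1}L(x^*)(\theta_1-\theta_d)\le\langle\theta,x^*-s(x^*)\mathbf 1\rangle\le4D+\langle\theta,x-s(x^*)\mathbf 1\rangle .$$
Taking expectations gives $\mathbb E(\theta_1-\theta_d)\lesssim d^5$. $\square$

## 4 Projection Operators

We approximate all the functions $\sqrt q$, $q\in\mathcal Q^\circ$, by one linear space. To do so, we cut the spectrum into windows and approximate in one window at a time. The points in different windows are strongly dependent, but the corresponding projections act on different tensor factors and so commute.

The way we combine the projections follows the typical-subspace argument of quantum coding [Schumacher, 1995]. The interaction between windows is handled by the multipole expansion of Greengard and Rokhlin [1987].

### 4.1 Windows

Fix an integer $1\le J\le d$, and put $\eta=d^{-11}$ and $\delta=d^{-16}$. Partition $\mathbb W$ into *cells* according to which grid intervals $[j\eta,(j+1)\eta)$ contain the marked coordinates. Retain the cells that meet $\{\|x\|_\infty\le d^6\}$. There are $\exp(O(\log^2d))$ of them. Under any $q\in\mathcal Q^\circ$, the discarded cells have total probability at most $d^{-3}$.

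The *windows* of a cell $\omega$ are its marked grid intervals, together with the intervals obtained by cutting each gap between them into $J$ equal half-open parts. There are $O(J\log d)$ windows, with endpoints in $(\eta/J)\mathbb Z$. They contain all coordinates of every $x\in\omega$. Membership in $\omega$ is determined by the number of coordinates in each window.

For a window $I$, let $\Omega_I$ be the space of configurations of at most $d$ points in $I$. Give it Lebesgue measure on each set of ordered tuples, and mass one at the empty configuration. Write $x_I$ for the part of $x$ in $I$, and $x_{\rm out}$ for the rest. Extension by zero identifies $\sqrt q\,1_\omega$ with an element of $\bigotimes_IL^2(\Omega_I)$.

Let $K$ be a power of two. The *summary of order $K$* of $x_I$ has two parts.

1. Cut $I$ into $K$ equal pieces. For each piece, record the number of points and their sum, rounded down to a multiple of $\eta$.
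2. Record whether any point lies within $\delta$ of an endpoint of $I$. Cover the rest of $I$ by $O(\log d)$ disjoint intervals $A$, with lengths decreasing geometrically towards the endpoints, such that the centre $c_A$ and half-length $r_A$ satisfy $\operatorname{dist}(c_A,I^c)\ge2r_A$. Record
$$T_{A,p}=\sum_{x_i\in A}\Big(\frac{x_i-c_A}{r_A}\Big)^p,\qquad0\le p\le\lceil8\log d\rceil,$$
rounded to a multiple of $\eta$ when $p\ge1$.

Let $S_{I,K}\subset L^2(\Omega_I)$ be spanned by the products of $\Delta(x_I)^{1/2}$ with functions of a summary of order at most $K$. These spaces increase with $K$, do not depend on $q$, and satisfy
$$\log\dim S_{I,K}\lesssim(K+\log^2d)\log d.\tag{2}$$
Let $\Pi_{I,K}$ be the orthogonal projection onto $S_{I,K}$, acting on the factor $L^2(\Omega_I)$.

### 4.2 Approximation in One Window

**Lemma 4.** *If $q\in\mathcal Q^\circ$ is regular and $K\le d^2$, then*
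$$\sum_\omega\sum_I\big\|(1-\Pi_{I,K})\sqrt q\,1_\omega\big\|^2\lesssim\frac{d\log d}{JK}+\frac{J\log d}{d^3},$$
*where the sums run over the retained cells and their windows.*

*Proof.* Fix $\omega$ and $I$.

First we approximate $e^{-U}$. Fix $x_{\rm out}$ and the first part of the summary. The remaining configurations $x_I$ form a convex set $F$, on which $1_\omega$ is constant. Let $\nu$ be the probability measure on $F$ with density proportional to $\Delta(x)$.

Suppose a piece $B$ contains $n_B\ge1$ points, and put $\ell=|I|/K$. The pairs inside $B$ contribute at least
$$\ell^{-2}\sum_{i<j\text{ in }B}(h_i-h_j)^2=n_B\ell^{-2}\|P_Bh\|^2$$
to the Hessian form of $-\log\Delta$ at $h$. Here $P_B$ projects the coordinates in $B$ onto the vectors with sum zero. All other pairs contribute nonnegatively.

Let $t_B$ be the rounded sum, and multiply $\nu$ by
$$\exp\Big\{-\frac1{2K\eta^2}\sum_B\Big(\sum_{x_i\in B}x_i-t_B\Big)^2\Big\}.$$
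This factor lies in $[e^{-1/2},1]$ on $F$, and it supplies curvature $n_B/(K\eta^2)$ in the constant direction of $B$. Apply (F3) to the modified measure, and return to $\nu$ at the cost of a constant. With $g=\int e^{-U}d\nu$, we obtain
$$\int|e^{-U}-g|\,d\nu\lesssim\int\Big(\ell\sum_B\operatorname{osc}_B\theta+K^{3/2}\eta\|\theta\|_\infty\Big)e^{-U}d\nu ,$$
where $\operatorname{osc}_B\theta$ is the range of the $\theta_i$ with $x_i\in B$. Since $\theta$ is ordered, $\sum_B\operatorname{osc}_B\theta\le\operatorname{osc}_I\theta$. Integrating over the fixed data gives
$$\int_\omega(\sqrt q-\sqrt{\Delta g})^2\le\int_\omega|q-\Delta g|\lesssim\mathbb E\Big[1_\omega\Big(\frac{|I|}K\operatorname{osc}_I\theta+d^{-8}\|\theta\|_\infty\Big)\Big].\tag{3}$$
The function $g$ depends only on the summary and on $x_{\rm out}$, and $\int_\omega\Delta g=\mathbb P(\omega)$.

Next we approximate $\Delta$. For $t\in A$ and $y\notin I$,
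$$\log|t-y|=\log|c_A-y|-\sum_{p\ge1}\frac1p\Big(\frac{r_A}{y-c_A}\Big)^p\Big(\frac{t-c_A}{r_A}\Big)^p ,$$
and $|r_A/(y-c_A)|\le1/2$. Sum over the pairs with one point inside $I$ and one outside. Truncating the series and rounding the $T_{A,p}$ changes the result by $O(d^{-3})$. Thus, unless $x_I$ has a point within $\delta$ of an endpoint,
$$\Delta(x)=\Delta(x_I)\,g'\,(1+O(d^{-3})),$$
where $g'$ depends only on the summary and on $x_{\rm out}$.

Take $1_\omega\sqrt{\Delta(x_I)gg'}$ as the approximant, setting it to zero on the exceptional configurations. It lies in the range of $\Pi_{I,K}$. Up to a constant, its squared error is at most the right side of (3) plus $d^{-6}\mathbb P(\omega)+\mathbb P(\omega\cap\mathcal B)$. Here $\mathcal B$ is the event that some $x_i$ is within $\delta$ of $(\eta/J)\mathbb Z$. By Lemma 3,
$$\mathbb P(\mathcal B)\lesssim d\,\delta\,(J/\eta+d^4)\lesssim d^{-3}.$$

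Finally, we sum over windows and cells. The windows in the gap between consecutive marks $k<l$ satisfy
$$\sum_I|I|\operatorname{osc}_I\theta\le J^{-1}(x_k-x_l)(\theta_k-\theta_l).$$
By Lemma 2, these terms contribute $O(d\log d/(JK))$ in total. By Lemma 3, the marked grid intervals and all remaining terms contribute $O(d^{-3}J\log d)$. $\square$

### 4.3 Combining the Windows

**Proposition 5.** *For every integer $1\le J\le d$, there is a subspace $S\subset L^2(\mathbb W)$ such that*
$$\log\dim S\lesssim J\log^4d,\qquad\sup_{q\in\mathcal Q^\circ}\operatorname{dist}^2(\sqrt q,S)\lesssim\frac d{J^2\log d}.$$

*Proof.* It suffices to consider regular $q$. Let $M=\lceil J\log^3d\rceil$, and let $K_*$ be the least power of two exceeding $M$. Then $K_*\le d^2$.

Decompose each $L^2(\Omega_I)$ into orthogonal *levels*. Level $1$ is $S_{I,1}$. Level $K$ is $S_{I,K}\ominus S_{I,K/2}$, for $K=2,4,\dots,K_*$. Level $2K_*$ is $S_{I,K_*}^\perp$. The operator $\sum_{K\le K_*}K(1-\Pi_{I,K})$, summed over powers of two, acts on level $K_I$ as multiplication by $K_I-1$.

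Accordingly, $\sqrt q\,1_\omega$ splits into orthogonal components $\Psi_{\omega,\mathbf K}$, indexed by $\mathbf K=(K_I)_I$. Lemma 4 gives
$$\sum_{\omega,\mathbf K}\Big(\sum_I(K_I-1)\Big)\|\Psi_{\omega,\mathbf K}\|^2\lesssim\frac{d\log^2d}J+\frac{MJ\log d}{d^3}.$$
By Markov's inequality, the components with $\sum_I(K_I-1)>M$ have total squared norm $O(d/(J^2\log d))$. The same bound holds for the discarded cells.

The remaining components have $K_I\le K_*$ for every $I$. By (2), each lies in a space whose log-dimension is at most
$$C\sum_I(K_I+\log^2d)\log d\lesssim J\log^4d .$$
There are at most $\exp(CJ\log^2d)$ choices of $(\omega,\mathbf K)$. Restrict each of these spaces to its cell, and let $S$ be their sum. Restriction does not increase the approximation error. $\square$

## 5 Metric Entropy

**Corollary 6.** *For $1\le J\le d$, the class $\mathcal Q^\circ$ has a Hellinger net $\mathcal N$ of squared radius $O(d/(J^2\log d))$ with $\log|\mathcal N|\le\exp(CJ\log^4d)$.*

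*Proof.* Let $r^2=Cd/(J^2\log d)$ be the bound in Proposition 5, so that $r\ge1/d$. A $4r$-separated subset of $\{\sqrt q:q\in\mathcal Q^\circ\}$ projects onto a $2r$-separated subset of the unit ball of $S$. It therefore has at most $(1+d)^{\dim S}$ elements. Take a maximal such subset. $\square$

*Proof of Theorem 1, part 1.* Use the first two spectra $x^{(1)},x^{(2)}$ to define
$$x\longmapsto\frac{s(x)-s(x^{(1)})}{|s(x^{(1)})-s(x^{(2)})|}\,\mathbf 1+\frac{x-s(x)\mathbf 1}{L(x^{(1)})}.$$
This affine bijection commutes with permutations, preserves $\mathbb W$, and multiplies $\Delta$ by a constant. It therefore preserves $\mathcal Q$.

By (F1) and Markov's inequality, with probability $1-O(1/d)$,
$$\frac{|s(x^{(1)})-s(x^{(2)})|}\sigma,\ \frac{L(x^{(1)})}{\mathbb EL}\in[1/d,d],\qquad|s(x^{(1)})-\mathbb Es|\le d\sigma .$$
On this event the transformed density lies in $\mathcal Q^\circ$.

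We may assume $\log n\ge\sqrt d\log^{7/2}d$, since otherwise the claim follows from $d_H^2\le2$. Take $J=\lfloor c\log n/\log^4d\rfloor$, with $c$ small enough that $\log|\mathcal N|\le\sqrt n$. Apply (F5) to the other $n-2$ transformed observations, and transform back. The risk is at most
$$C\Big(\frac d{J^2\log d}+\frac1{\sqrt n}+\frac1d\Big)\lesssim\frac{d\log^7d}{\log^2n}.\qquad\square$$

## 6 Lower Bound

We construct a random invariant convex potential as a supremum of simple ones. It is related in spirit to the random polytopes of Nazarov [2003]. To compute its law, we use the Poisson representation of max-stable processes [de Haan, 1984].

### 6.1 Reference Density

We will choose universal constants $\Lambda\ge2$, $c_0>0$ and $\varepsilon\in(0,1]$, in that order. From now on, put
$$J=\lfloor c_0\sqrt{d/\log d}\rfloor,\qquad m=\lfloor d/(8J)\rfloor .$$

For $1\le r\le J$, define $h_r\in\mathbb R^d$ as follows. Starting from $0$ at index $4m(r-1)+1$, it makes $m$ steps of $+1$, then $2m$ steps of $-1$, then $m$ steps of $+1$. It is zero elsewhere. These vectors have disjoint supports in $\{i\le d/2\}$, their coordinates sum to zero, and $\|h_r\|^2\asymp m^3$.

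Let
$$U_0(x)=\sum_i\Big(\sqrt N+\frac{d-i}{\sqrt d}\Big)x_i,$$
with the term $(\sum_ix_i)^2$ added in the Hermitian model. Define
$$Z_r(x)=\frac{\langle h_r,x\rangle}{\Lambda\sqrt d}-z_r^0,\qquad V_w=U_0+\langle w,Z\rangle,\qquad w\in[-\Lambda,\Lambda]^J .$$
When $x$ has density proportional to $\Delta e^{-W-U_0}$, the vector $Z$ has a log-concave density $p$. Choose $z^0$ so that $p$ has a mode at zero.

The coefficients of the linear part of $V_w$ are nonincreasing in $i$ and lie in $[\sqrt N,\sqrt N+\sqrt d]$. The sum of the $k$ largest singular values or eigenvalues is a convex function of the matrix. Hence $V_w(x(X))$ is convex in $X$.

Let $\varpi_1$ be the law $N(0,\varepsilon)$ conditioned on $[-\Lambda,\Lambda]$, and let $\varpi=\varpi_1^{\otimes J}$. Put
$$\psi(z)=\varepsilon\log\int e^{wz/\varepsilon}\varpi_1(dw),\qquad G=\varepsilon\log\int e^{V_w/\varepsilon}\varpi(dw)=U_0+\sum_r\psi(Z_r).$$
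The function $\psi$ is even, with $\psi(0)=0$ and $|\psi'|\le\Lambda$. Also, $\varepsilon\psi''(z)$ is the variance of $N(z,\varepsilon)$ conditioned on $[-\Lambda,\Lambda]$. This variance is at most $\varepsilon$. For $|z|\le\Lambda/2$, the conditioned density is at most $C/\sqrt\varepsilon$. Therefore
$$0\le\psi''\le1\ \text{ on }\mathbb R,\qquad\psi''\ge c\ \text{ on }[-\Lambda/2,\Lambda/2],\tag{4}$$
with $c$ independent of $\Lambda$ and $\varepsilon$.

By Hölder's inequality, $G(x(X))$ is convex. Thus $f_0\propto e^{-G}$ belongs to $\mathcal F$. Its spectrum has density $\rho\propto\Delta e^{-W-G}$.

### 6.2 Bounds on the Gaps

Put $\gamma=1/\log d$ and
$$P=\sum_{i<j}(x_i-x_j)^{\gamma-2}\,1_{\{x_i-x_j<1\}} .$$
The next proof regularizes the three-particle cancellation that appears in the model of Calogero [1971].

**Lemma 7.** *We have $\mathbb E_\rho P\lesssim d^2\log^2d$. Moreover, $\mathbb E_\rho\langle h,\nabla^2W\,h\rangle\lesssim\|h\|^2$ for every $h$ supported in $\{i\le d/2\}$.*

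*Proof.* Write $\theta=\nabla G$ and $\mathcal D\xi=\operatorname{div}\xi+\langle\nabla\log\Delta-\nabla W,\xi\rangle$. For each field $\xi$ used below, $\xi\rho$ vanishes on the walls $x_i=x_{i+1}$, decays exponentially, and has integrable divergence. The divergence theorem then gives
$$\mathbb E\,\mathcal D\xi\le\mathbb E\langle\theta,\xi\rangle,\tag{5}$$
provided, in the rectangular model, that $\xi_d\ge0$ on $\{x_d=0\}$.

Consider the rectangular model first, where $0\le\theta_i\le2\sqrt N$. Put $v_i=\sum_{k\ne i}(x_i+x_k)^{-1}$ and
$$Y=\sum_{i<j}\frac{\partial_iW-\partial_jW}{x_i-x_j}=a\sum_{i<j}\frac1{x_ix_j}+\beta Y_0,\qquad Y_0=\sum_{i<j}\sum_{k\ne i,j}\frac1{(x_i+x_k)(x_j+x_k)}.$$
Let $Y_1=\sum_{i\ne k}(x_i+x_k)^{-2}$. Direct computation gives
$$\operatorname{div}v=-Y_1,\quad\langle\nabla\log\Delta,v\rangle=-\beta Y_0,\quad\|v\|^2=Y_1+2Y_0,\quad\sum_i\frac{v_i}{x_i}=\sum_{i<j}\frac1{x_ix_j}.$$
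Since $-\partial_iW=a/x_i+\beta v_i$, it follows that $\mathcal Dv=Y+(\beta-1)Y_1\ge Y$.

Also $\sum_iv_i\le\frac d2\sum_ix_i^{-1}$, so that $\mathcal D\mathbf 1\ge(N/d)\sum_iv_i$. Applying (5) to $\mathbf 1$ gives $\mathbb E\sum_iv_i\le2d^2/\sqrt N$. Applying it to $v$ then gives
$$\mathbb EY\le\mathbb E\langle\theta,v\rangle\le4d^2.\tag{6}$$
Keeping only the terms whose indices are all at least $d/2$ shows that $Y\gtrsim Nd^2/x_{\lfloor d/2\rfloor}^2$. On the other hand, $\langle h,\nabla^2W\,h\rangle\lesssim N\|h\|^2/x_{\lfloor d/2\rfloor}^2$. This proves the second claim. In the Hermitian model that claim is trivial, and we set $v=0$ and $Y=0$.

For the first claim, let $\phi(t)=\min(|t|,1)^\gamma$ and
$$u_i=\sum_{j\ne i}\frac{\phi(x_i-x_j)}{x_i-x_j}.$$
For a triple $i<j<k$, write $y=x_i-x_j$, $y'=x_j-x_k$ and $t=y+y'$. Define
$$T=\sum_{i<j<k}\frac{y\{\phi(t)-\phi(y)\}+y'\{\phi(t)-\phi(y')\}}{yy't}\ \ge0 .$$

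Expand $\operatorname{div}u+\langle\nabla\log\Delta,u\rangle$ into terms involving two indices and terms involving three. A pair at distance $y$ contributes $2\phi'(y)/y+2(\beta-1)\phi(y)/y^2$. The triples contribute exactly $\beta T$. Since $\phi\le1$, we also have $\langle\nabla W,u\rangle\le Y$. Hence
$$\mathcal D(u+v)\ge2\gamma P+T .$$

In the expansion of $\|u\|^2$, a pair contributes $2\phi(y)^2/y^2$. A triple contributes
$$2\,\frac{y\,\phi(y')\{\phi(t)-\phi(y)\}+y'\phi(y)\{\phi(t)-\phi(y')\}}{yy't}.$$
Thus $\|u\|^2\le2P+d^2+2T$. The coordinates of $u$ sum to zero, and those of $\theta$ have range at most $\sqrt d$. So $\langle\theta,u\rangle\le d\|u\|$.

In the rectangular model, $u_d+v_d=\sum_{j<d}(1-\phi(x_j))/x_j\ge0$ on $\{x_d=0\}$. We may therefore apply (5) to $u+v$ in both models. With (6), this gives
$$\mathbb E(2\gamma P+T)\le d\,\{2\,\mathbb E(P+T)+d^2\}^{1/2}+4d^2 .$$
Both $P$ and $T$ are integrable, because of the factor $\Delta$ in $\rho$. We conclude that $\mathbb E(P+T)\lesssim d^2/\gamma^2$. $\square$

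### 6.3 Affinity

For each $x$, the function $\lambda_x(w)=\exp\{(V_w(x)-G(x))/\varepsilon\}$ is a probability density with respect to $\varpi$. Define
$$\alpha(x,x')=\int\sqrt{\lambda_x\lambda_{x'}}\,d\varpi .$$

**Lemma 8.** *The constants $\Lambda,c_0,\varepsilon$ can be chosen so that $\mathbb E\,\alpha(x,x')\le3e^{-J}$ for independent $x,x'\sim\rho$.*

*Proof.* First we show that most coordinates of $Z$ are bounded. Let $\Phi(z)=\sum_r\psi(z_r)$. Under $\rho$, the density of $Z$ is proportional to $pe^{-\Phi}$. Since $\Phi(z/2)\le\Phi(z)/2$ and $p(2z)\le p(z)$, a change of variables gives $\mathbb E_\rho e^{\Phi(Z)/2}\le2^J$. By (4), $\psi(z)\ge c\Lambda^2$ when $|z|\ge\Lambda/2$. For a large enough universal $\Lambda$, it follows that
$$\mathbb P_\rho\big(\#\{r:|Z_r|>\Lambda/2\}>J/4\big)\le e^{-J}.\tag{7}$$

Next we bound the marginal densities of $Z$ through Fisher information. This can be infinite for $\rho$ when $\beta=1$, so we regularize. Let $y_k=x_k-x_{k+1}$ and
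$$\tilde\rho\ \propto\ \rho\prod_k\frac{y_k}{y_k+d^{-4}}.$$
By Lemma 7, the normalizing constant is at least $1-d^{-4}\mathbb E_\rho(P+d)\ge1/2$. Thus $\tilde\rho\le2\rho$. Since $y/(y+d^{-4})\le(d^4y)^\gamma=e^4y^\gamma$, Lemma 7 also gives
$$\mathbb E_{\tilde\rho}\sum_ky_k^{-2}\lesssim d^2\log^2d .$$
By Jensen's inequality, $\sum_i(x_i-x_{i+l})^{-2}\le l^{-2}\sum_ky_k^{-2}$ for every $l\ge1$. Therefore
$$\sum_r\sum_{i<j}\frac{(h_r(i)-h_r(j))^2}{(x_i-x_j)^2}\lesssim\sum_{l\ge1}\frac{\min(l,m)^2}{l^2}\sum_ky_k^{-2}\lesssim m\sum_ky_k^{-2}.$$
This controls the contributions of $\Delta$ and of the regularizing factors to the Hessian of $-\log\tilde\rho$.

Let $e_r=\Lambda\sqrt d\,h_r/\|h_r\|^2$. Translation by $e_r$ increases $Z_r$ by one. It fixes the other coordinates of $Z$, as well as $x_d$ and $\sum_ix_i$. Since $\tilde\rho$ vanishes to second order on the walls, integration by parts and Lemma 7 give
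$$\sum_r\mathbb E_{\tilde\rho}(\partial_{e_r}\log\tilde\rho)^2=-\sum_r\mathbb E_{\tilde\rho}\,\partial_{e_r}^2\log\tilde\rho\le J+\frac{C\Lambda^2d}{m^6}\big(md^2\log^2d+Jm^3\big).$$
The term $J$ comes from $\psi''\le1$. The right side is at most $J+C\Lambda^2J^5d^{-2}\log^2d$, which is at most $2J$ when $c_0$ is small.

Let $A\subset\{1,\dots,J\}$ have size $k=\lceil J/2\rceil$. The score of $Z_A$ is a conditional expectation of the scores above. So $Z_A$ has Fisher information at most $2J\le4k$ under $\tilde\rho$, and by (F4) its entropy is nonnegative.

Let $p_A$ be the density of $Z_A$ under $\rho$, which is log-concave. Cross-entropy is at least entropy. Using $\tilde\rho\le2\rho$ and (F2), we obtain
$$0\le-\mathbb E_{\tilde\rho}\log p_A(Z_A)\le-\log\|p_A\|_\infty+2k .$$
Hence $\|p_A\|_\infty\le e^{2k}$.

Finally, with $Z'=Z(x')$,
$$\alpha(x,x')=\exp\Big[-\frac1\varepsilon\sum_r\Big\{\frac{\psi(Z_r)+\psi(Z_r')}2-\psi\Big(\frac{Z_r+Z_r'}2\Big)\Big\}\Big].$$
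By (7), with probability at least $1-2e^{-J}$ there is a set $A$ of size $k$ on which both vectors have coordinates in $[-\Lambda/2,\Lambda/2]$. For such $A$, (4) gives $\alpha\le\exp(-c\|Z_A-Z_A'\|^2/\varepsilon)$. Summing over $A$,
$$\mathbb E\alpha\le2e^{-J}+2^Je^{2k}(C\varepsilon)^{k/2}.$$
This is at most $3e^{-J}$ when $\varepsilon$ is small. $\square$

### 6.4 Random Densities

*Proof of Theorem 1, part 2.* Since $R_n$ is nonincreasing, it suffices to treat $n=\lfloor e^{J/3}\rfloor\ge10$.

Let $(\tau_i,w_i)$ be the points of a Poisson process on $(0,\infty)\times[-\Lambda,\Lambda]^J$ with intensity $d\tau\,\varpi(dw)$. Put $\mathcal E(x)=\inf_i\tau_i/\lambda_x(w_i)$. For any spectra $x^{(j)}$ and any $t_j>0$,
$$\mathbb P\big(\mathcal E(x^{(j)})>t_j\text{ for all }j\le n\big)=\exp\Big(-\int\max_jt_j\lambda_{x^{(j)}}\,d\varpi\Big).\tag{8}$$
In particular, each $\mathcal E(x)$ is standard exponential. The random density on matrices
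$$f_{\mathcal E}\ \propto\ e^{-G}\mathcal E^\varepsilon=\inf_i\tau_i^\varepsilon e^{-V_{w_i}}$$
is invariant and log-concave, so it belongs to $\mathcal F$.

To compare $f_{\mathcal E}$ with $f_0$, we add an auxiliary variable. On $\mathbb W\times(0,\infty)$, define
$$\mu(dx,dt)=\rho(x)\frac{t^{\varepsilon-1}}{\Gamma(\varepsilon)}\,dx\,dt,\qquad\mathcal K=\{(x,t):t<\mathcal E(x)\}.$$
Let $F_0=e^{-t}\mu$, and let $F_{\mathcal E}$ be the restriction of $\mu$ to $\mathcal K$, normalized. The $x$-marginals of these probability measures are the spectral laws of $f_0$ and $f_{\mathcal E}$. Also $\mathbb E\mu(\mathcal K)=1$.

For two points $(x,t)$ and $(x',t')$, define their overlap
$$O=\int\min(t\lambda_x,t'\lambda_{x'})\,d\varpi\le\min\Big\{\sqrt{tt'}\,\alpha(x,x'),\ \frac{t+t'}2\Big\}.$$
By (8), both points lie in $\mathcal K$ with probability $e^{O-t-t'}$. Lemma 8 gives
$$\delta_*:=\iint Oe^{O-t-t'}d\mu\,d\mu\le\Big(\int_0^\infty\frac{t^{\varepsilon-1/2}e^{-t/2}}{\Gamma(\varepsilon)}dt\Big)^2\,\mathbb E\alpha\lesssim e^{-J}.$$
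Thus $n^2\delta_*\to0$ as $d\to\infty$, uniformly in $N$. Since $e^O-1\le Oe^O$, we also have $\operatorname{Var}\mu(\mathcal K)\le\delta_*$.

We now choose the prior. Let $\zeta\in[0,1]$ be the $\rho$-measure of $\{x:\mathcal E(x)^\varepsilon\le1/4\}$. Its mean is a positive universal constant $2c_1$, so $\mathbb P(\zeta\ge c_1)\ge c_1$. By Chebyshev's inequality, the event
$$\mathcal A=\{\zeta\ge c_1,\ \mu(\mathcal K)\ge1-1/n\}$$
has probability at least $c_1/2$. On $\mathcal A$, the ratio $f_{\mathcal E}/f_0=\mathcal E^\varepsilon/\{\Gamma(1+\varepsilon)\mu(\mathcal K)\}$ is at most $1/3$ on a set of $f_0$-measure at least $c_1$. Hence
$$d_H^2(f_{\mathcal E},f_0)\ge c_1/6\quad\text{on }\mathcal A.\tag{9}$$

Let $\bar F$ be the average of $F_{\mathcal E}^{\otimes n}$ given $\mathcal A$, and write $O_{ij}$ for the overlap of observations $i$ and $j$. For nonnegative numbers $b_j$,
$$\sum_jb_j-\max_jb_j\le\sum_{i<j}\min(b_i,b_j).$$
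Together with (8) and $(1-1/n)^{-n}\le4$, this yields
$$\frac{d\bar F}{dF_0^{\otimes n}}\le\frac8{c_1}\exp\Big(\sum_{i<j}O_{ij}\Big).$$
Under $\bar F$, a pair of observations has $\mu^{\otimes2}$-density at most $(4/c_1)e^{O-t-t'}$. So $\bar F(\sum_{i<j}O_{ij}>1)\le2n^2\delta_*/c_1\le1/4$. Every test function $0\le\varphi\le1$ therefore satisfies
$$\int\varphi\,d\bar F\le\frac{8e}{c_1}\int\varphi\,dF_0^{\otimes n}+\frac14.\tag{10}$$

Given an estimator $\hat f$, generate matrices from the spectra using independent Haar unitaries. Let $\varphi$ be the conditional probability that $d_H^2(\hat f,f_0)>c_1/24$.

If $\int\varphi\,dF_0^{\otimes n}\ge c_1/(32e)$, then the risk at $f_0$ is at least a universal constant. Otherwise, (10) shows that $d_H^2(\hat f,f_0)\le c_1/24$ with probability at least $1/2$ under the mixture. On that event, (9) and the triangle inequality give $d_H^2(\hat f,f_{\mathcal E})\ge c_1/24$. In both cases, the maximal risk over $\mathcal F$ is at least a universal constant. $\square$

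## References

G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123, 1996.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42, 2006.

S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory*, 57, 2011.

F. Calogero. Solution of the one-dimensional $N$-body problems with quadratic and/or inversely quadratic pair potentials. *Journal of Mathematical Physics*, 12, 1971.

A. P. Dawid. Spherical matrix distributions and a multivariate model. *Journal of the Royal Statistical Society, Series B*, 39, 1977.

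L. de Haan. A spectral representation for max-stable processes. *The Annals of Probability*, 12, 1984.

I. Diakonikolas, D. M. Kane, and A. Stewart. Learning multivariate log-concave distributions. In *Conference on Learning Theory*, 2017. arXiv:1605.08188.

L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 73, 1987.

G. Kur, Y. Dagan, and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.

R. Latała. On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*. Cambridge University Press, 1999.

F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*. Springer, 2003.

[Notes] Untitled working notes on projections, envelope bounds and bracketing entropy for elliptical log-concave densities.

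B. Schumacher. Quantum coding. *Physical Review A*, 51, 1995.

A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2, 1959.

M. Xu and R. J. Samworth. High-dimensional nonparametric density estimation via symmetry and shape constraints. *The Annals of Statistics*, 49, 2021. arXiv:1903.06092.
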